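\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DCSG}{\texttt{DC-SG}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bfseries\Large Sharp Lower Bounds for Constrained Convex Optimization\\ under H\"older Growth and Shrinking Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex minimization over a known closed convex set on which the objective gap is at least $c\,d^p$ and the subgradient norms are at most $L\,d^s$, where $d$ is the distance to the solution set and $0\le s\le p-1$. Weraarchakul and Zheng analyzed their distance-certified subgradient method (\DCSG) in this setting. For $s>0$, their bound is polynomially worse than bounds known without constraints. We prove that it is nevertheless optimal, asymptotically including its leading constant, when the feasible set and the dimension are arbitrary. Let $\kappa=L/c$. For $s<p-1$, the number of first-order queries that randomized methods need to reach squared distance $\epsilon$ is asymptotic to $\kappa^2\epsilon^{-(p-1-s)}/(p-1-s)$ as $\epsilon\to0$. For $s=p-1$ and initial distance at most $R$, it is asymptotic to $\kappa^2\ln(R^2/\epsilon)$ as $\kappa\to\infty$. We also determine how much can be gained if the feasible set contains a ball of radius $\theta R$ near the initial point. For large condition numbers and small $\epsilon$, we give matching bounds, up to constant factors, for every $\theta\in[0,1/2]$. For example, the complexity for $p=2$ and $s=1$ is of order $\min\{\kappa^2,\kappa/\theta^2\}\ln(R^2/\epsilon)$.
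\end{abstract}

\section{Introduction}

This paper concerns the oracle complexity of the problem
\begin{equation}\label{eq:problem}
\min_{x\in C} f(x),
\end{equation}
with a convex objective $f:\R^n\to\R$ and a known closed convex set $C$. We write $X^\star\neq\emptyset$ for the set of minimizers and $f^\star$ for the minimum. Two conditions relate $f$ to the distance from $X^\star$:
\begin{align}
f(x)-f^\star&\ge c\,\dist(x,X^\star)^p, &&\forall x\in C,\label{eq:growth}\\
\|g\|&\le L\,\dist(x,X^\star)^s, &&\forall x\in C,\ g\in\partial f(x).\label{eq:shrink}
\end{align}
Here $p\ge1$, $0\le s\le p-1$, and $\kappa:=L/c$. The first condition is H\"older growth. The second bounds the subgradients when $s=0$ and makes them shrink near $X^\star$ when $s>0$.

The case $s=0$ is well understood. The Polyak stepsize \cite{Polyak}, restarting \cite{NN,YL}, and decaying stepsizes \cite{JM} all exploit \eqref{eq:growth}, and Wang \cite{Wang} found the exact minimax rate among subgradient-span methods. Weraarchakul and Zheng \cite{WZ} recently proposed a distance-certified subgradient method (\DCSG) that uses none of $f^\star$, $L$, and $s$. It reaches $\dist(x,X^\star)^2\le\epsilon$ in $O(\kappa^2\epsilon^{-(p-1-s)})$ iterations if $s<p-1$, and in $O(\kappa^2\ln(1/\epsilon))$ iterations if $s=p-1$.

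For $s>0$, there is reason to expect that these guarantees are loose. Suppose that $f-f^\star$ is at most of order $\|x-x^\star\|^{1+s}$ on a full ball around a minimizer $x^\star$. Then $k$ normalized subgradient steps reduce the objective gap to $O(k^{-(1+s)/2})$ \cite{Shor,Grimmer}; see also \cite{GTD}. With restarts, this replaces the above dependence on $\kappa$, and the polynomial dependence on $\epsilon$, by their $(1+s)$th roots. The argument, however, evaluates the upper bound at points that need not be feasible, and \eqref{eq:shrink} gives no control there.

In this paper, we show that the guarantee of \DCSG{} cannot be improved on general feasible sets. For every pair $(p,s)$, we construct a simplex on which any randomized first-order method needs a $1-o(1)$ fraction of the iterations allowed by that guarantee (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}). The limit is $\epsilon\to0$ when $s<p-1$ and $\kappa\to\infty$ when $s=p-1$. The method may know $C$, $f^\star$, and all parameters, and it may query infeasible points. The simplex depends on $\epsilon$ and has very large dimension.

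We then quantify the improvement that becomes possible when $C$ is not too thin. Define the condition number at distance $r$ by
\begin{equation}\label{eq:chi}
\chi(r):=\kappa\,r^{-(p-1-s)}.
\end{equation}
Let $R$ bound the initial distance, and suppose that $C$ contains a ball of radius $\theta R$ near the initial point. For large $\chi(R)$, we prove that the optimal cost of reducing the distance from $r$ by a fixed large factor is of order
\begin{equation}\label{eq:Gamma}
\Gamma_\theta(r):=\min\Bigl\{\chi(r)^2,\ \theta^{-2}\chi(r)^{\frac{2}{1+s}}\Bigr\}
\end{equation}
(Theorem~\ref{thm:thick}). Here the lower bound uses error-correcting codes, and its dimension is only proportional to the number of queries.

Section~\ref{sec:prelim} fixes the oracle model and recalls the guarantee of \DCSG. Section~\ref{sec:sharp} proves the sharp lower bound. Section~\ref{sec:thick} treats thick feasible sets and compares the results with earlier work. Section~\ref{sec:conclusion} lists what remains open.

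\section{Preliminaries}\label{sec:prelim}

Unmarked norms are Euclidean, $B(x,r)$ is a closed ball, $P_C$ is the projection onto $C$, and $a_+:=\max\{a,0\}$. We set $0^0=1$ in \eqref{eq:shrink} and $\Gamma_0=\chi^2$. Note that $\chi$ is nonincreasing.

\begin{definition}[Instances and thickness]
Fix $p,s,c,L$, a radius $R>0$, and $\theta\in[0,1/2]$. An \emph{instance} consists of a problem \eqref{eq:problem}, of any dimension, that satisfies \eqref{eq:growth} and \eqref{eq:shrink}; a point $x_0\in C$ with $\dist(x_0,X^\star)\le R$; and an oracle that maps each $x\in\R^n$ to $f(x)$ and one element of $\partial f(x)$. The instance is \emph{$\theta$-thick} if $B(w,\theta R)\subseteq C$ for some $w\in B(x_0,R)$.
\end{definition}

Every instance is $0$-thick, and every unconstrained instance is $\frac12$-thick.

\begin{definition}[Oracle complexity]
A method receives $C$, $x_0$, and all parameters, and queries the oracle adaptively at points of $\R^n$. We denote by $\cN_\theta(\epsilon)$ the least $T$ for which some randomized method, on every $\theta$-thick instance, uses at most $T$ queries and returns $\hat x$ with $\dist(\hat x,X^\star)^2\le\epsilon$ with probability at least $1/2$.
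\end{definition}

All our hard instances have $f^\star=0$, so the lower bounds also cover methods that know $f^\star$. To prove $\cN_\theta(\epsilon)>T$, it suffices to give a distribution over instances on which every deterministic $T$-query method succeeds with probability less than $1/2$. This follows by conditioning on the random seed. We will also use the fact that the subdifferential of a maximum of finitely many real-valued convex functions is the convex hull of the subdifferentials of the active functions.

Let $q:=\max\{2,p\}$. By \cite[Proposition~1 and Corollary~2]{WZ}, \DCSG{} started with the bound $R^2$ computes $x_k$ from $k$ queries, and its certificates $E_k$ satisfy
\begin{equation}\label{eq:dcsg}
\dist(x_k,X^\star)^2\le E_k\le R^2,\qquad
E_{k+1}\le E_k-\min\bigl\{E_k/q,\ E_k^{p-s}/\kappa^2\bigr\}.
\end{equation}
The corresponding iteration count is
\[
\cI(\epsilon):=\int_\epsilon^{R^2}\kappa^2E^{s-p}\,dE=
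\begin{cases}
\dfrac{\kappa^2\bigl(\epsilon^{-(p-1-s)}-R^{-2(p-1-s)}\bigr)}{p-1-s},& s<p-1,\\[2ex]
\kappa^2\ln(R^2/\epsilon),& s=p-1.
\end{cases}
\]

\begin{lemma}[Guarantee of \DCSG]\label{lem:dcsg}
If $\chi(R)^2\ge q$ and $0<\epsilon<R^2$, then \DCSG{} reaches squared distance at most $\epsilon$ within $\lceil\cI(\epsilon)\rceil$ queries.
\end{lemma}

\begin{proof}
Since $E_k^{p-s}/\kappa^2\le E_k/\chi(R)^2\le E_k/q$, we have $E_k-E_{k+1}\ge E_k^{p-s}/\kappa^2$. The integrand of $\cI$ is decreasing, so its integral over $[E_{k+1},E_k]$ is at least $1$ whenever $E_k>0$. Thus $E_k>\epsilon$ implies $k<\cI(\epsilon)$.
\end{proof}

\section{A sharp lower bound on a tree simplex}\label{sec:sharp}

This section shows that Lemma~\ref{lem:dcsg} is asymptotically exact. We explain the design of the hard instances, define them explicitly, and then verify their properties.

\subsection{Main result and design of the hard instances}

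\begin{theorem}[Optimality of \DCSG]\label{thm:sharp}
For every $p\ge1$ and $\gamma\in(0,1)$ there is $\chi_0=\chi_0(p,\gamma)$ with the following property. If $0\le s\le p-1$, $\chi(R)\ge\chi_0$, and $0<\epsilon<R^2$, then
\[
(1-\gamma)\,\cI(\epsilon)\ \le\ \cN_0(\epsilon)\ \le\ \lceil\cI(\epsilon)\rceil.
\]
The lower bound holds on a simplex that does not depend on the method, even if each query returns the entire subdifferential.
\end{theorem}

For $s=p-1$, the hypothesis reads $\kappa\ge\chi_0$. For $s<p-1$, it can be dropped in the limit $\epsilon\to0$.

\begin{corollary}[Exact leading constant]\label{cor:sharp}
If $0\le s<p-1$, then for all $c,L,R>0$,
\[
\lim_{\epsilon\to0}\ \epsilon^{p-1-s}\,\cN_0(\epsilon)=\frac{\kappa^2}{p-1-s},
\]
and \DCSG{} attains this limit.
\end{corollary}

The minimizer in our construction encodes a random root-to-leaf path in a wide tree. To reveal only one node per query, the oracle must return steep subgradients that are concentrated on a single coordinate. Condition \eqref{eq:shrink} forbids such subgradients near the minimizer.

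The feasible set resolves this conflict. Its points are scaled flows in the tree, so a point with little flow through one node of the hidden path has little flow through all later nodes. We pair each steep piece of the objective with a flat piece that averages many coordinates. On $C$, the steep piece can be active only at nearly the distance for which it was designed, or farther away. The flat piece would reveal many nodes at once, but it stays inactive at the queries until those nodes are already known.

\subsection{Explicit hard instances}

After scaling $f$, we may take $c=1$ and $L=\kappa$. Set
\[
\eta:=\frac{\gamma}{5p},\qquad \beta:=\frac{\eta^2}{4^p},\qquad \zeta:=\frac{\beta}{2p},\qquad \Lambda:=\frac{1+\eta}{(1-\eta)^p}.
\]
We require $\chi_0^2\ge\max\{q,\Lambda^2/\eta\}$. The proof of Proposition~\ref{prop:member} adds one more requirement on $\chi_0$.

\paragraph{Radii.} Let $r_1:=R$, $\delta_k:=\Lambda r_k/\chi(r_k)$, and $r_{k+1}^2:=r_k^2-\delta_k^2$. Then $r_{k+1}^2\ge(1-\eta)r_k^2$, and $r_k$ decreases to $0$. Let $N$ be the last index with $r_N^2>\epsilon$. The integral of $\kappa^2E^{s-p}$ over $[r_{k+1}^2,r_k^2]$ is at most $\delta_k^2\kappa^2r_{k+1}^{2(s-p)}\le\Lambda^2(1-\eta)^{-p}$. Summing over $k\le N$ gives
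\begin{equation}\label{eq:depth}
N\ \ge\ (1-\eta)^{5p}\,\cI(\epsilon)\ \ge\ (1-\gamma)\,\cI(\epsilon).
\end{equation}
We now enlarge $\delta_N$ to $r_N$ and reset $r_{N+1}:=0$. For $1\le k\le N$, we then have
\begin{equation}\label{eq:radii}
\sum_{i=k}^N\delta_i^2=r_k^2,\qquad \frac{r_k^p}{\delta_k}\le\frac{\kappa r_k^s}{\Lambda}.
\end{equation}

\paragraph{The feasible set.} Index the coordinates by the words of lengths $1,\dots,N$ over $\{1,\dots,M\}$, with basis vectors $\mathbf e_v$ and coordinates $x(v)$. The integer $M$ is chosen last. For a word $\omega$ of length $N$ with prefixes $\omega_{\le k}$, let
\[
z^\omega:=\sum_{k=1}^N\delta_k\mathbf e_{\omega_{\le k}},\qquad
C:=\conv\bigl(\{0\}\cup\{z^\omega\}_\omega\bigr),\qquad x_0:=0.
\]
The vectors $z^\omega$ are linearly independent and have norm $R$, so $C$ is a simplex in $B(0,R)$. Fix $\omega$, and write
\[
z:=z^\omega,\quad z_{<k}:=\sum_{i<k}\delta_i\mathbf e_{\omega_{\le i}},\quad d(x):=\|x-z\|,\quad u_k(x):=\frac{x(\omega_{\le k})}{\delta_k}.
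\]
The following inequalities hold at every vertex of $C$, and hence on $C$:
\begin{equation}\label{eq:monotone}
1\ge u_1\ge u_2\ge\dots\ge u_N\ge0.
\end{equation}

\paragraph{Window averages.} Define
\[
W_k:=\{i: k\le i\le N,\ r_k^2\le(1+\zeta^2)r_i^2\},\qquad
\bar u_k:=\frac{\sum_{i\in W_k}\delta_i^2u_i}{\sum_{i\in W_k}\delta_i^2}.
\]
The set $W_k$ is an interval $\{k,\dots,l\}$, and the denominator equals $r_k^2-r_{l+1}^2\ge\zeta^2r_k^2/(1+\zeta^2)$. Therefore
\begin{equation}\label{eq:window}
\|\nabla\bar u_k\|\le\frac{2}{\zeta r_k},\qquad\text{and}\qquad \bar u_k\le u_k\ \text{ on }C.
\end{equation}

\paragraph{Surrogate distances.} Let $\tau>0$ be small enough that $(1+\tau\sqrt N)^p\le1+\beta/2$ and $(1-\tau)r_N>\sqrt\epsilon$. On vectors with one additional coordinate, define a norm $\|\cdot\|_{(k)}$, and from it a function $D_k$, by
\begin{equation}\label{eq:Dk}
\begin{aligned}
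\|y\|_{(k)}&:=\max\bigl\{\langle a,y\rangle:\ \|a\|\le1,\ |a(\omega_{\le i})|\le\tau\text{ for }k\le i\le N\bigr\},\\
D_k(x)&:=\|(x-z_{<k},\,r_k)\|_{(k)}.
\end{aligned}
\end{equation}

\begin{lemma}[Surrogate distances]\label{lem:D}
Each $D_k$ is convex and $1$-Lipschitz, with $r_k\le D_k\le2r_k+d$ and $D_k(z)^p\le(1+\beta/2)r_k^p$. For $i\in W_k$, we have
\begin{equation}\label{eq:compare}
(1-\beta)D_k^p\le D_i^p,\qquad r_k^p\le(1+\eta)r_i^p.
\end{equation}
\end{lemma}

\begin{proof}
The function $D_k$ is a supremum of $1$-Lipschitz affine functions, and $a=(0,1)$ gives $D_k\ge r_k$. Moreover, $D_k(z)\le r_k+\tau\sum_{i\ge k}\delta_i\le(1+\tau\sqrt N)r_k$. This proves the first sentence.

For $i\in W_k$, we have $\|\cdot\|_{(k)}\le\|\cdot\|_{(i)}\le\|\cdot\|$. The triangle inequality yields
\[
D_k\le D_i+\|(z_{<i}-z_{<k},\,r_k-r_i)\|\le D_i+\sqrt{2(r_k^2-r_i^2)}\le(1+2\zeta)D_i.
\]
Also $r_k\le(1+2\zeta)r_i$. Now \eqref{eq:compare} follows from $(1+2\zeta)^p\le e^\beta\le(1-\beta)^{-1}\le1+\eta$.
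\end{proof}

\paragraph{The objective.} With $\nu:=\beta r_N^p$, define the steep and flat pieces
\[
\phi_k:=D_k^p-(1+\eta)r_k^pu_k+\frac{\nu}{k},\qquad
\psi_k:=(1-\beta)D_k^p-r_k^p\bar u_k,
\]
and the convex function
\begin{equation}\label{eq:hard}
f_\omega:=\max\{d^p,\ \phi_1,\dots,\phi_N,\ \psi_1,\dots,\psi_N,\ \Omega\},\qquad
\Omega(x):=A\,(\|x\|-2R)_+^p.
\end{equation}
The last piece handles distant queries. On $\{\|x\|\ge3R\}$, every other piece is at most $A'\|x\|^p$ for some $A'>0$ that is independent of $M$, $\omega$, and $\tau$. This remains true if coordinate constraints are removed from \eqref{eq:Dk}. We take $A:=3^p(A'+1)$, so that $\Omega$ is the only active piece on that region.

The first property of this family is that it satisfies our assumptions.

\begin{proposition}[Validity of the instances]\label{prop:member}
If $\chi_0(p,\gamma)$ is large enough, then $f_\omega$ satisfies \eqref{eq:growth} and \eqref{eq:shrink} on $C$, with $X^\star=\{z\}$ and $f^\star=0$.
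\end{proposition}

The second property is that a typical query reveals only one new letter. For $k\le t\le N$, obtain $D_k^t$ from $D_k$ by deleting the constraints with $i>t$ in \eqref{eq:Dk}. Define $\phi_k^t$ and $\psi_k^t$ with $D_k^t$ in place of $D_k$, and let
\[
f_\omega^t:=\max\bigl(\{\Omega\}\cup\{\phi_k^t:k\le t\}\cup\{\psi_k^t:\max W_k<t\}\bigr).
\]
This function depends on $\omega$ only through $\omega_{\le t}$. Call $x$ \emph{$t$-blind} if either $\|x\|>3R$, or $|x(\omega_{\le i})|<\tau r_N$ for all $i\ge t$.

\begin{proposition}[One letter per query]\label{prop:hide}
If $\tau$ is small enough, independently of $M$ and $\omega$, then $f_\omega=f_\omega^t$ in a neighborhood of every $t$-blind point, for $1\le t\le N$.
\end{proposition}

\subsection{Proofs of the propositions and of the main result}

\begin{proof}[Proof of Proposition~\ref{prop:member}]
At $z$, all $u_k$ and $\bar u_k$ equal $1$. Lemma~\ref{lem:D} gives
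\begin{equation}\label{eq:atz}
\phi_k(z)\le\bigl(\tfrac32\beta-\eta\bigr)r_k^p<0,\qquad \psi_k(z)\le-\tfrac12\beta r_k^p.
\end{equation}
Thus $f_\omega(z)=0$. Since $f_\omega\ge d^p$, the minimizer is unique and \eqref{eq:growth} holds.

Fix $x\in C$ and write $d=d(x)\le2R$. We bound the subgradients of each piece that is active at $x$. Below, $K_1,K_2,K$ depend only on $p$ and $\gamma$. The piece $\Omega$ vanishes near $C$, and the subgradients of $d^p$ have norm at most $pd^{p-1}$.

Suppose that $\psi_k$ is active, so that $\psi_k(x)\ge0$. By Lemma~\ref{lem:D} and \eqref{eq:window}, its subgradients at any point $y$ have norm at most
\begin{equation}\label{eq:psigrad}
p\bigl(2r_k+d(y)\bigr)^{p-1}+2r_k^{p-1}/\zeta.
\end{equation}
Hence $\psi_k$ is $K_1r_k^{p-1}$-Lipschitz on $B(z,r_k)$. Together with \eqref{eq:atz}, this forces $d\ge\min\{1,\beta/(2K_1)\}\,r_k$. At $y=x$, the bound \eqref{eq:psigrad} is therefore at most $K_2d^{p-1}$.

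Suppose that $\phi_k$ is active. We claim that
\begin{equation}\label{eq:far}
d\ge(1-\eta)r_k.
\end{equation}
We may assume $d\le r_k$, so that $D_k(x)\le3r_k$. Using $\bar u_k\le u_k$ and $\nu\le\beta r_k^p$, we obtain
\[
0\le\phi_k(x)-\psi_k(x)\le r_k^p\bigl((3^p+1)\beta-\eta u_k(x)\bigr)\le\eta r_k^p\bigl(\eta-u_k(x)\bigr).
\]
So $u_k(x)\le\eta$, and \eqref{eq:monotone} gives $u_i(x)\le\eta$ for all $i\ge k$. Then $d^2\ge(1-\eta)^2\sum_{i\ge k}\delta_i^2$, which is \eqref{eq:far}. In particular, $D_k(x)\le5d$. By \eqref{eq:radii}, \eqref{eq:far}, and $s\le p-1$, the subgradients of $\phi_k$ at $x$ have norm at most
\[
p(5d)^{p-1}+\frac{(1+\eta)\kappa r_k^s}{\Lambda}\ \le\ p(5d)^{p-1}+(1-\eta)\kappa d^s.
\]

Every $g\in\partial f_\omega(x)$ thus satisfies $\|g\|\le Kd^{p-1}+(1-\eta)\kappa d^s$. Since $d\le2R$, we have $d^{p-1}\le2^p\kappa d^s/\chi(R)$. Requiring $\chi_0\ge2^pK/\eta$ proves \eqref{eq:shrink}.
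\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
If $\|x\|>3R$, both functions equal $\Omega$ near $x$. Let $x$ be $t$-blind with $\|x\|\le3R$. We write $o(1)$ for terms that tend to zero with $\tau$, uniformly in $x$, $M$, and $\omega$.

Let $k\ge t$. The unit vector in the direction of $(x-z_{<k},r_k)$ is admissible in \eqref{eq:Dk}, so
\[
D_k(x)^2=\|x-z_{<k}\|^2+r_k^2=d(x)^2+2\sum_{i\ge k}\delta_i\,x(\omega_{\le i})=d(x)^2+o(1).
\]
As $u_k(x)=o(1)$ and $d(x)\le4R$, it follows that $\phi_k(x)=d(x)^p+\nu/k+o(1)$. For small $\tau$, the piece $\phi_t$ is therefore strictly larger at $x$ than $d^p$ and every $\phi_k$ with $k>t$.

Next, consider any $k$ with $\max W_k\ge t$. Choose $i\in W_k$ that minimizes $u_i(x)$. Then $u_i(x)\le\bar u_k(x)$ and $u_i(x)\le u_{\max W_k}(x)=o(1)$. By \eqref{eq:compare},
\[
\psi_k(x)\le D_i(x)^p-r_k^pu_i(x)
=\phi_i(x)-\frac{\nu}{i}+\bigl[(1+\eta)r_i^p-r_k^p\bigr]u_i(x).
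\]
The bracket lies in $[0,2R^p]$, so $\psi_k(x)\le\phi_i(x)-\nu/N+o(1)$. Hence $\psi_k$ is inactive for small $\tau$. By continuity, all pieces omitted from $f_\omega^t$ are inactive near $x$.

It remains to show that $D_k=D_k^t$ near $x$ for $k\le t$. Every $x'$ close to $x$ satisfies $|x'(\omega_{\le i})|<\tau r_N$ for $i>t$. Let $a$ attain the maximum that defines $D_k^t(x')$. Let $y'$ be the restriction of $(x'-z_{<k},r_k)$ to the coordinates that carry no coordinate constraint. On these coordinates, $a$ maximizes $\langle\cdot,y'\rangle$ over a ball of some radius $\rho\le1$, so it equals $\rho y'/\|y'\|$. Since $\|y'\|\ge r_k\ge r_N$, we get $|a(\omega_{\le i})|<\tau$ for $i>t$. Thus $a$ satisfies the deleted constraints, and $D_k(x')=D_k^t(x')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound is Lemma~\ref{lem:dcsg}. For the lower bound, draw $\omega$ uniformly and fix a deterministic method with $N-1$ queries. Consider a simulated run in which the $t$th query $x^t$ is answered with the value and subdifferential of $f_\omega^t$. Denote its output by $x^N$. For each $t\le N$, the point $x^t$ depends only on the first $t-1$ letters of $\omega$.

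Condition on these letters. If $\|x^t\|\le3R$, then at most $(3R/(\tau r_N))^2$ coordinates of $x^t$ have modulus at least $\tau r_N$. A given word of length at least $t$ is a prefix of $\omega$ with conditional probability at most $1/M$. Hence every $x^t$ is $t$-blind, except on an event of probability at most
\[
\frac{N}{M}\Bigl(\frac{3R}{\tau r_N}\Bigr)^2.
\]
Choose $M$ so that this is less than $1/2$.

Outside this event, Proposition~\ref{prop:hide} and induction on $t$ show that the simulated run is the true run on $f_\omega$. Its output is $N$-blind. Either $\|x^N\|>3R$ and $d(x^N)>2R$, or
\[
d(x^N)\ge\delta_N-|x^N(\omega)|>(1-\tau)r_N>\sqrt\epsilon.
\]
The method fails in both cases. Thus $\cN_0(\epsilon)\ge N$, and \eqref{eq:depth} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Given $\gamma$, choose $R'\le R$ with $\chi(R')\ge\chi_0(p,\gamma)$. Instances for $R'$ are also instances for $R$. By Theorem~\ref{thm:sharp}, the lower limit is at least $(1-\gamma)\kappa^2/(p-1-s)$, and $\gamma$ is arbitrary. By \eqref{eq:dcsg}, \DCSG{} reaches $E_k\le R'^2$ in a number of steps independent of $\epsilon$. The proof of Lemma~\ref{lem:dcsg}, applied from that step, gives the matching upper limit.
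\end{proof}

\section{Optimal rates on thick feasible sets}\label{sec:thick}

The simplex above has empty interior. We now determine, up to constant factors, how the complexity falls as the feasible set becomes thicker.

\begin{theorem}[Complexity in terms of thickness]\label{thm:thick}
For every $p\ge1$ there is $\chi_1=\chi_1(p)\ge1$ such that, if $0\le s\le p-1$, $\theta\in[0,1/2]$, $\chi(R)\ge\chi_1$, and $0<\sqrt\epsilon\le R/15$, then
\[
\cN_\theta(\epsilon)=
\begin{cases}
\Theta\bigl(\Gamma_\theta(\sqrt\epsilon)\bigr),& s<p-1,\\[0.5ex]
\Theta\bigl(\min\{\kappa^2,\theta^{-2}\kappa^{2/p}\}\ln(R^2/\epsilon)\bigr),& s=p-1.
\end{cases}
\]
The implied constants depend only on $p$ and $s$. The lower bound holds in a dimension of the same order as the bound itself.
\end{theorem}

Thus the order of the \DCSG{} guarantee can be improved exactly when $\theta$ is much larger than $\chi(\sqrt\epsilon)^{-s/(1+s)}$.

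\subsection{An upper bound with distance certificates}

Algorithm~\ref{alg:restart} combines normalized steps \cite{Shor,Grimmer}, the inverse-norm averaging of Levy \cite{Levy}, and restarts \cite{NN}. It takes the same inputs as \DCSG. If it meets a zero subgradient, it returns the current point, which is optimal.

\begin{algorithm}[ht]
\caption{Restarted normalized subgradient method}\label{alg:restart}
\begin{algorithmic}[1]
\Require $y_0=x_0\in C$ and parameters $p$, $c$, $R$.
\For{$j=0,1,\dots$}
\State Set $r=2^{-j}R$.
\For{$T=1,2,4,\dots$}
\State From $v_0=y_j$, take $T$ steps $v_{k+1}=P_C\bigl(v_k-\frac{r}{\sqrt T}\frac{g_k}{h_k}\bigr)$, with $g_k\in\partial f(v_k)$, $h_k=\|g_k\|$.
\State Set $S=\sum_{k<T}1/h_k$, and leave this loop if $r\sqrt T/S\le c(r/2)^p$.
\EndFor
\State Set $y_{j+1}=S^{-1}\sum_{k<T}v_k/h_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Cost of one stage]\label{prop:upper}
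On a $\theta$-thick instance with $\chi(R)\ge1$, Algorithm~\ref{alg:restart} satisfies $\dist(y_j,X^\star)\le2^{-j}R$. Stage $j$ uses $O(\Gamma_\theta(2^{-j}R))$ queries, with a constant depending only on $p$.
\end{proposition}

\begin{proof}
We use induction on $j$. Let $z_j:=P_{X^\star}(y_j)$, so that $\|y_j-z_j\|\le r$. Summing the usual one-step distance inequality gives
\begin{equation}\label{eq:regret}
\sum_{k<T}\frac{\langle g_k,v_k-v\rangle}{h_k}\le\frac{\sqrt T}{2r}\bigl(\|y_j-v\|^2+r^2\bigr),\qquad\forall v\in C.
\end{equation}
With $v=z_j$, convexity bounds the objective gap of the weighted average by $r\sqrt T/S$. Once the test is passed, \eqref{eq:growth} therefore gives $\dist(y_{j+1},X^\star)\le r/2$.

Each step increases $\|v_k-z_j\|^2$ by at most $r^2/T$, so $\|v_k-z_j\|\le\sqrt2r$. Hence $h_k\le L(\sqrt2r)^s$, and the test is passed whenever $\sqrt T\ge2^{p+s/2}\chi(r)$.

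Now let $\theta>0$ and $\sqrt T\ge21\,\theta^{-1}(2^p\chi(r))^{1/(1+s)}$. Set $\rho:=21r/(\theta\sqrt T)$, so that $\rho\le r$ and $L\rho^{1+s}\le c(r/2)^p$. Every earlier stage $i$ satisfies $\|z_{i+1}-z_i\|\le\|y_{i+1}-z_i\|\le\sqrt2\,2^{-i}R$. Thus $\|z_j-z_0\|\le3R$, and the ball $B(w,\theta R)\subseteq C$ lies in $B(z_j,6R)$. Shrinking it toward $z_j$ produces a ball
\[
B(w',\theta\rho/6)\subseteq C\cap B(z_j,\rho).
\]
On this ball, \eqref{eq:shrink} implies $f-f^\star\le L\rho^{1+s}$. Apply the subgradient inequality for $g_k$ at the point $w'+(\theta\rho/6)g_k/h_k$, and use $f(v_k)\ge f^\star$. This gives
\[
\langle g_k,v_k-w'\rangle\ge\theta\rho h_k/6-L\rho^{1+s}.
\]
Since $\|y_j-w'\|\le2r$, inequality \eqref{eq:regret} with $v=w'$ yields $\frac72r\sqrt T-L\rho^{1+s}S\le\frac52r\sqrt T$. So $r\sqrt T/S\le L\rho^{1+s}$, and the test is passed. Doubling $T$ until it reaches the smaller of the two thresholds costs $O(\Gamma_\theta(r))$ queries.
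\end{proof}

Summing over the stages with $2^{-j}R>\sqrt\epsilon$ proves the upper bound in Theorem~\ref{thm:thick}. The terms $\Gamma_\theta(2^{-j}R)$ grow at least geometrically if $s<p-1$, and they are all equal if $s=p-1$.

\subsection{A matching lower bound from error-correcting codes}

We replace the tree by the convex hull of a binary code. In this polytope, moving one coordinate away from a vertex forces a much larger Euclidean displacement.

\begin{lemma}[Code polytope]\label{lem:code}
For every $N\ge1$ there is $V\subseteq\{\pm1\}^N$ with $|V|\ge e^{N/8}$ and pairwise Hamming distances at least $N/4$. For $\sigma\in V$ and $x\in\conv V$, we have
\[
\|x-\sigma\|_\infty\le4\|x-\sigma\|/\sqrt N.
\]
\end{lemma}

\begin{proof}
The first statement is the Gilbert--Varshamov bound. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of the cube, so a maximal code has the stated size. Write $x$ as a convex combination of $V$ with weight $1-\lambda$ on $\sigma$. Then $\|x-\sigma\|_\infty\le2\lambda$. The map $x\mapsto\|x-\sigma\|_1$ is affine on $[-1,1]^N$, so $\lambda N/2\le\|x-\sigma\|_1\le\sqrt N\|x-\sigma\|$.
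\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:thick}]
The notation here is independent of Section~\ref{sec:sharp}. If $s<p-1$, let $r:=15\sqrt\epsilon$ and $m:=1$. If $s=p-1$, let $r:=R$ and $m:=\lfloor\log_5(R/(3\sqrt\epsilon))\rfloor$. In both cases $r\le R$, $m\ge1$, and $5^{-m}r\ge3\sqrt\epsilon$. Set
\[
N:=\bigl\lfloor\Gamma_\theta(r)/(2p\,12^p)^2\bigr\rfloor.
\]
Since $\Gamma_\theta(r)\ge\chi(R)^{2/p}$, we can choose $\chi_1\ge\max\{p8^p,(3p)^p\}$ so that $N\ge32$. Then $mN$ has the order stated in the theorem. We prove $\cN_\theta(\epsilon)>mN/128$ in dimension $mN+1$.

\emph{Step 1: ordering the scales.} Write $x=(x^1,\dots,x^m)$ with $x^j\in\R^N$. Let
\[
\delta_j:=5^{-j}r/\sqrt N,\qquad Z:=\prod_{j=1}^m\delta_jV,\qquad Q:=\conv Z=\prod_{j=1}^m\delta_j\conv V.
\]
The diameter of $Q$ is at most $2r/\sqrt{24}<r/2$. Distinct points of $Z$ are at distance at least $5^{-m}r\ge3\sqrt\epsilon$. For $z\in Z$, define $a_j:=\|x^j-z^j\|_\infty$, $b_j:=(\|x^j\|_\infty-\delta_j)_+$, and
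\[
F_j(x):=\Bigl(\sum_{l<j}a_l^2+2a_j^2+4\sum_{l>j}b_l^2\Bigr)^{1/2},\qquad F:=\max_jF_j.
\]
Each $F_j$ is the Euclidean norm of nonnegative convex functions of separate blocks, each $2$-Lipschitz. Hence $F$ is convex and $2$-Lipschitz. Moreover,
\begin{equation}\label{eq:F}
\frac{\|x-z\|}{\sqrt N}\le F(x)\le\frac{6\|x-z\|}{\sqrt N}+2\dist(x,Q).
\end{equation}
The left inequality follows from $F\ge F_m$. The right one follows on $Q$ from Lemma~\ref{lem:code}, and elsewhere by projecting onto $Q$.

From $a_l\le2\delta_l+b_l$ we get $2a_l^2-4b_l^2\le16\delta_l^2$. For $i>j$, this implies
\begin{equation}\label{eq:order}
F_i^2-F_j^2\le-a_j^2+\sum_{j<l\le i}(2a_l^2-4b_l^2)\le-a_j^2+\tfrac23\delta_j^2.
\end{equation}
So no $F_i$ with $i>j$ is active when $a_j\ge\delta_j$.

\emph{Step 2: the instances.} Add a scalar variable $t$ and let
\[
C:=\{(x,t):\ 0\le t\le2R,\ \dist(x,Q)\le2\theta t\}.
\]
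The initial point is $(\bar x,0)$ for a fixed $\bar x\in Q$. The closed convex set $C$ does not depend on $z$, and it contains $B((\bar x,R),\theta R)$. Put $G:=\sqrt N\,(F(x)-4\theta t)_+$ and $\mu:=1+4\theta\sqrt N$, and define
\begin{equation}\label{eq:hard2}
f_z(x,t):=c\max\bigl\{r^{p-1-s}(2G)^{1+s},\ r^{p-1-s}(2\mu t_+)^{1+s},\ (4t_+)^p\bigr\}.
\end{equation}
This function is convex and nonnegative, and it vanishes at $(z,0)\in C$.

Let $(x,t)\in C$ and $d:=\|(x-z,t)\|$. By \eqref{eq:F}, we have $G\le6d$ and $d\le G+\mu t\le2\max\{G,\mu t\}$. If $d\le r$, it follows that $f_z\ge cr^{p-1-s}d^{1+s}\ge cd^p$. If $d>r$, then $d\le r/2+2t$ gives $d\le4t$, and again $f_z\ge cd^p$. Thus $X^\star=\{(z,0)\}$ and \eqref{eq:growth} holds. The initial distance is at most $r/2$.

The function $G$ is $3\sqrt N$-Lipschitz, and $t\le\min\{d,2R\}$. The subgradient norms of the three pieces of \eqref{eq:hard2} are therefore at most $Ld^s$ times
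\[
\frac{p\,12^p\sqrt N}{\chi(r)},\qquad \frac{p(2\mu)^{1+s}}{\chi(r)},\qquad \frac{p\,8^p}{\chi(R)},
\]
respectively. The first and third factors are at most $1$ by the choice of $N$ and $\chi_1$. So is the second, because $2\mu\le2+\chi(r)^{1/(1+s)}/(3p)\le\chi(r)^{1/(1+s)}/p$. This proves \eqref{eq:shrink}.

\emph{Step 3: the oracle.} Given a query $(x,t)$, inspect the coordinates block by block. Within a block, use decreasing order of $|x_i^j|$, breaking ties by index. Stop at the first \emph{mismatch}, meaning a coordinate at which $x$ and $z$ have different signs, with $0$ counted as positive. If there is none, return the least-norm subgradient of $f_z$.

Otherwise, let the first mismatch be coordinate $i$ of block $j$. There $|x_i^j-z_i^j|=|x_i^j|+\delta_j$, and no later coordinate of the block has a larger error. So $a_j\ge\delta_j$, and $a_j$ is attained at an inspected coordinate. Form $\tilde f$ from $f_z$ by deleting all $F_l$ with $l>j$ and restricting the maximum in $a_j$ to the inspected coordinates. Then $\tilde f$ is convex, $\tilde f\le f_z$, and $\tilde f(x,t)=f_z(x,t)$ by \eqref{eq:order}. Return the least-norm element of $\partial\tilde f(x,t)\subseteq\partial f_z(x,t)$.

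In both cases, the value and the returned subgradient are determined by the query and the inspected signs of $z$.

\emph{Step 4: counting runs.} Fix a deterministic method with $T$ queries. For query $k$, record the number $n_k\ge0$ of coordinates inspected for the first time, and one bit indicating whether the last of them is a mismatch. The new coordinates are the first $n_k$ previously uninspected ones in the order set by the query, and only the last can be a mismatch. By induction, the records determine all inspected signs, all answers, and the output.

Since $\sum_kn_k\le mN$, the number of possible outputs is at most
\[
2^T\binom{mN+T}{T}\le2^T\,17^T\Bigl(\frac{17}{16}\Bigr)^{mN}\le34^Te^{mN/16},
\]
where the first inequality follows from the binomial theorem. Each output is accurate for at most one $z\in Z$, and $|Z|\ge e^{mN/8}$. For uniformly random $z$ and $T\le mN/128$, the success probability is at most $e^{-mN/32}<1/2$.
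\end{proof}

\subsection{Comparison with the state of the art}

Table~\ref{tab:compare} summarizes the relevant bounds. For $s=0$, Wang \cite{Wang} proved a lower bound that is exact at every iteration, for methods whose iterates stay in the span of past subgradients. Theorem~\ref{thm:sharp} is exact only asymptotically, but it covers every $s$ and all randomized methods. Our radii follow Wang's choice of minimizer, and the idea of masking the growth function by a chain of further pieces is also his. Decreasing offsets and randomly hidden directions are standard tools in oracle lower bounds \cite{Nem94,WS}. The additions here are the tree constraint \eqref{eq:monotone}, the flat pieces that enforce \eqref{eq:shrink} without losing a constant factor, and the surrogate distances \eqref{eq:Dk}.

\begin{table}[ht]
\centering\small
\caption{Query bounds under H\"older growth. The last two rows assume that $\chi(R)$ is large.}\label{tab:compare}
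\begin{tabular}{@{}llll@{}}
\toprule
Reference & Setting & Methods & Result\\
\midrule
\cite{Wang} & $s=0$ & subgradient-span & exact minimax rate\\
\cite{WZ} & all $s$, all $C$ & \DCSG & upper bound \eqref{eq:dcsg}\\
Theorem~\ref{thm:sharp} & all $s$, worst $C$ & all randomized & lower bound $(1-\gamma)\cI(\epsilon)$\\
Theorem~\ref{thm:thick} & all $s$, worst $\theta$-thick $C$ & all randomized & $\Theta(\Gamma_\theta(r))$ per scale\\
\bottomrule
\end{tabular}
\end{table}

For $s>0$, the closest results assume regularity beyond the feasible set. Goujaud, Taylor, and Dieuleveut \cite{GTD} determined the optimal $1/k$ rate for unconstrained convex functions with a quadratic upper bound, using $\|x\|_\infty^2$ as the hard instance. He et al.\ \cite{He} obtained the exponent $2/(1+s)$ for the Polyak stepsize under H\"older smoothness and growth. This exponent is the second branch of \eqref{eq:Gamma}. By Proposition~\ref{prop:upper}, no instance that is unconstrained, or has constant thickness, can give a larger one.

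A lower bound of order $\kappa^2\ln(1/\epsilon)$ is known under a restricted secant inequality and a linear bound on the gradient \cite{GIGM}, but that class contains nonconvex functions. Theorem~\ref{thm:sharp} with $(p,s)=(2,1)$ obtains this order with convex objectives. In smooth nonconvex optimization, Hamaguchi, Marumo, and Takeda \cite{HMT} recently showed that a known polytope can prevent acceleration.

Steps 3 and 4 of the last proof adapt the string-guessing argument of Braun, Guzm\'an, and Pokutta \cite{BGP}, which builds on \cite{NY}. Successive scales have been used to obtain logarithmic factors in other lower bounds; see \cite{BGP,Bai}. In our setting, the code polytope makes the hard functions compatible with \eqref{eq:shrink}, and \eqref{eq:order} combines the scales without a loss in the condition number.

\section{Conclusion}\label{sec:conclusion}

Over general convex feasible sets, the guarantee of \DCSG{} under shrinking subgradients is optimal for every pair $(p,s)$, and its leading constant is asymptotically exact. A polynomial improvement requires further structure, and Theorem~\ref{thm:thick} gives the best possible gain from an inscribed ball. Three questions are not settled here. Our sharp constant needs a dimension at least exponential in the number of queries, and we do not know whether polynomial dimension suffices. We have also not determined the exact complexity for small $\kappa$ when $s=p-1>0$, or the leading constant for thick sets.

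\end{document}
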